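# Discriminant spaces and quadratic sufficient statistics for mixtures of elliptical distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an observation $X\in\mathbf R^d$, $d\ge2$, comes from one of $q$ populations with elliptical densities and has to be assigned to one of them. The $q$ Mahalanobis distances from $X$ to the centres of the populations carry all the relevant information. We ask when a simpler statistic does the same. For Gaussian populations $q-1$ quadratic polynomials always suffice. The smallest sufficient projection in that case, whose range is called the *discriminant space* (DS), was described by Rudzkis and Radavičius (1999).

Radavičius (2001) studied elliptical populations with a common density generator. His Theorem 1 says that, for a continuous generator, a non-trivial sufficient projection forces normality. He therefore defined the DS $H$ of a standardized mixture through the statistic $(X_H,|X-X_H|)$. His Theorem 2 gives a formula for $H$ when the generator is eventually strictly decreasing.

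Later results also concern statistics of a prescribed form. For a common scatter matrix, Bura and Forzani (2015) excluded non-trivial linear reductions outside the normal case and gave a sufficient reduction with a linear and a quadratic part. Zabolotnii (2026, Proposition 2) considered a common analytic non-Gaussian generator and two non-proportional squared distances, and showed that the log-likelihood ratio is not an affine combination of them. For two populations with positive, continuous, strictly decreasing generators, Atoui and Cohen (2026, Theorem 3.1) proved that one of the two distances is sufficient exactly when the centres coincide and the scatter matrices are proportional.

In this paper every population has its own scatter matrix and its own generator, which need be neither monotone nor continuous. We prove three results.

* Theorem 1 finds all DS of a standardized mixture under a positivity assumption only. It also corrects the formula of Radavičius (2001): the DS need not be unique.
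* Theorem 2 treats *all* statistics whose components are polynomials of degree at most two, with no moment assumptions. Suppose the densities are positive, not all equal and not all Gaussian. Then every Mahalanobis distance is an algebraic function of any such sufficient statistic. This determines the least dimension of the statistic to within one. For almost all centres and scatter matrices it is exactly $\min(q,d)$.
* Under the assumptions of Theorem 2, Theorem 3 lists all sufficient statistics made of a projection and one arbitrary quadratic polynomial. A single exceptional family appears, with generators $C\exp\{-(t-c)^2\}$.

## 2. Discriminant statistic definition

Let the $i$th population have prior probability $p_i>0$ and density
$$f_i(x)=h_i(Q_i(x)),\qquad Q_i(x)=(x-M_i)^\top R_i^{-1}(x-M_i),\qquad i=1,\dots,q.$$
Here $R_i$ is positive definite, and the *generator* $h_i\colon(0,\infty)\to[0,\infty)$ is a Borel function that includes the normalizing constant. Polynomials of the type $Q_i$ will be called *distance forms*. We may multiply $Q_i$ by a positive constant if we change $h_i$ accordingly. Since
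$$\int_0^\infty h_i(t)\,t^{d/2-1}\,dt<\infty \tag{1}$$
and $d\ge2$, each $h_i$ is integrable at infinity. Where $h_i>0$ we write $u_i=\log h_i$. Generators that agree almost everywhere (a.e.) are identified.

The density of $X$ is $f_X=\sum p_if_i$, and the posterior probabilities are $\pi_i=p_if_i/f_X$.

DEFINITION 1. A Borel mapping $T\colon\mathbf R^d\to\mathbf R^k$ is a *discriminant statistic* if each $\pi_i(X)$ is almost surely a Borel function of $T(X)$. It is *quadratic* if its components are polynomials of degree at most two.

If all $f_i$ are positive a.e., then $T$ is discriminant exactly when all the differences $u_i(Q_i)-u_j(Q_j)$ are a.e. functions of $T$.

We call $X$ *standardized* if $\mathbf EX=0$ and $\mathbf EXX^\top=I_d$. We write $x_L$ for the orthogonal projection of $x$ onto a subspace $L$.

DEFINITION 2 (cf. Radavičius (2001)). A *discriminant space* of a standardized $X$ is a subspace $H$ of least dimension for which $(X_H,|X-X_H|)$ is a discriminant statistic.

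## 3. Characterization of discriminant spaces

We begin with two elementary facts about a distance form $Q$ and its level ellipsoids $\{Q=s\}$, $s>0$. These are connected because $d\ge2$.

**(F1)** A polynomial of degree at most two that is constant on one level ellipsoid equals $aQ+b$. Hence, if a distance form $\tilde Q$ is not proportional to $Q$, then $dQ\wedge d\tilde Q$ does not vanish identically on any level ellipsoid of $Q$.

**(F2)** A non-zero polynomial vanishes identically on only finitely many level ellipsoids.

For (F1), take $Q=|x|^2$ and separate the even and odd parts. For (F2), restrict the polynomial to a suitable ray from the centre.

The next lemma uses the standard regularity method for functional equations (see Járai (2005)).

**Lemma 1.** *Let $P_0,\dots,P_n$, $n\ge1$, be smooth functions whose differentials at $\xi_0$ are pairwise linearly independent. Let $F_j$ be real Borel functions with $\sum_jF_j(P_j)=0$ a.e. near $\xi_0$. Then near $P_j(\xi_0)$ each $F_j$ agrees a.e. with a smooth function, which is constant if $n=1$.*

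*Proof.* If $n=1$, take $P_0,P_1$ as two of the coordinates and apply Fubini's theorem.

In general, choose coordinates $(s,\theta,\xi')$ with $s=P_0$ and $\partial_\theta P_j\ne0$ for $j\ge1$. Fix $\xi'$ so that the equation holds for almost all $(s,\theta)$ in a small rectangle. For $j\ge1$, the measure of $\{\theta:|F_j(P_j)|>K\}$ tends to zero as $K\to\infty$, uniformly in $s$. Hence $|F_0|\le nK$ a.e. near $P_0(\xi_0)$ for large $K$. By symmetry, every $F_j$ is essentially bounded near $P_j(\xi_0)$.

Repeat the construction in a smaller neighbourhood and integrate the equation against a smooth bump function of $\theta$. Substituting $p=P_j$ in the $j$th term gives $F_0(s)=\sum_{j\ge1}\int F_j(p)K_j(s,p)\,dp$ a.e., with smooth kernels compactly supported in $p$. The right side is smooth. The other $F_j$ are treated in the same way. ∎

Together with (F1), the case $n=1$ gives a third fact.

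**(F3)** If $Q,\tilde Q$ are non-proportional distance forms and $F(Q)=F(\tilde Q)$ a.e., then $F$ is a.e. constant on $(0,\infty)$. If the equality holds a.e. outside a bounded set, then $F$ is a.e. constant on a half-line $(t_0,\infty)$.

Now write $x=(z,y)\in\mathbf R^{d-1}\times\mathbf R$ and
$$Q_i=a_iy^2+y\,\ell_i(z)+e_i(z),\qquad Q_i^*(z,y)=Q_i(z,-y), \tag{2}$$
where $a_i>0$ and $\ell_i$ is affine. Evenness of $f_1/f_2$ in $y$ is expressed by
$$u_1(Q_1)-u_1(Q_1^*)=u_2(Q_2)-u_2(Q_2^*). \tag{3}$$

**Lemma 2.** *Let $h_1,h_2$ be positive a.e. on a half-line, let $\ell_1\not\equiv0$, and let (3) hold a.e. outside a bounded set. Then $\ell_2$ is a positive multiple of $\ell_1$. If $Q_1,Q_2$ are not proportional, then no two of $Q_1,Q_1^*,Q_2,Q_2^*$ are proportional, and $u_1,u_2$ are smooth on a half-line.*

*Proof.* The forms $Q_i$ and $Q_i^*$ are proportional only if $\ell_i\equiv0$. If $\ell_2\equiv0$, then $u_1$ is eventually constant by (F3), contrary to (1). If $Q_2$ is proportional to $Q_1^*$, rescale so that they are equal. Then (F3) makes $u_1+u_2$ eventually constant, which again contradicts (1). If $Q_2$ is proportional to $Q_1$, there is nothing to prove.

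In the remaining case the four forms are pairwise non-proportional. By (F1), (F2) and Lemma 1, $u_1$ and $u_2$ are smooth on a half-line. Fix $z$ and put $U_i(y)=u_i(Q_i(z,y))$ and $m_i=-\ell_i(z)/a_i$. Since $Q_i^*(z,y)=Q_i(z,y+m_i)$, equation (3) says that
$$\int_y^{y+m_1}U_1-\int_y^{y+m_2}U_2$$
is constant for large $y$. The function $e^{U_i}$ is integrable at $+\infty$. By Jensen's inequality, the $i$th integral tends to $-\infty$, $0$ or $+\infty$ according as $m_i$ is positive, zero or negative. Thus the non-zero affine functions $\ell_1,\ell_2$ have the same sign everywhere, so they are positive multiples of each other. ∎

For $\alpha\in(0,\infty)^q$ put
$$V_\alpha=\{v\in\mathbf R^d:\ v^\top M_i=0,\ \alpha_iR_iv=v,\ i=1,\dots,q\}.$$
These subspaces are mutually orthogonal, so at most $d$ of them are non-zero.

**Theorem 1.** *Let $X$ be standardized, and assume that at least one of the following holds:*

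(A) *$f_X>0$ a.e.;*

(B) *every $h_i$ is positive a.e. on a half-line.*

*Let $\mathbf R^d=H\oplus L_1\oplus\dots\oplus L_m$ be an orthogonal decomposition. Then $(X_H,|X_{L_1}|,\dots,|X_{L_m}|)$ is a discriminant statistic if and only if each $L_j$ is contained in some $V_\alpha$. In particular, the discriminant spaces are exactly the spaces $V_\alpha^\perp$ for which $\dim V_\alpha$ is maximal.*

*Proof.* If $L_j\subset V_{\alpha(j)}$ for all $j$, then $Q_i(x)=Q_i(x_H)+\sum_j\alpha_i(j)|x_{L_j}|^2$, so the statistic is discriminant.

Conversely, let it be discriminant. Take a unit vector $v\in L_j$, choose orthonormal coordinates $(z,y)$ with $y=v^\top x$, and use the notation (2). The statistic is even in $y$. Suppose that $I=\{i:\ell_i\not\equiv0\}$ is non-empty, say $1\in I$.

Under (A), the indicator of $\{f_i>0\}$ is a.e. a function of the statistic, so it is a.e. even in $y$. By (F3), $h_i>0$ a.e. for $i\in I$. Thus under either assumption Lemma 2 applies to every pair of indices in $I$. It follows that $\ell_i=\kappa_i\ell_1$ with $\kappa_i\ge0$ for all $i$, and $\kappa_1=1$.

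Write $X=(Z,Y)$. In the $i$th population the conditional law of $Y$ given $Z$ is symmetric about $-\ell_i(Z)/(2a_i)$. Since $X$ is standardized,
$$0=\mathbf E\,Y\ell_1(Z)=-\sum_{i=1}^q\frac{p_i\kappa_i}{2a_i}\int\ell_1^2f_i\,dx<0,$$
a contradiction.

So every $Q_i$ is even in $y$. This means that $v^\top M_i=0$ and that $v$ is an eigenvector of $R_i$. As this holds for every unit vector in $L_j$, each $R_i$ is scalar on $L_j$. ∎

REMARK 1. Condition (A) says only that the posterior probabilities are defined a.e. Condition (B) follows from the monotonicity assumed by Radavičius (2001). Some positivity is needed. If two centred populations lie on thin ellipsoidal shells of very different sizes, then $|X|$ classifies without error, even when the smaller shell is not spherical.

REMARK 2. Theorem 2 of Radavičius (2001) identifies the DS with $H_0=(\bigoplus_\alpha V_\alpha)^\perp$. By Theorem 1, this is correct precisely when at most one $V_\alpha$ is non-zero. Otherwise every DS strictly contains $H_0$. For example, take two equally likely centred Student populations with covariance matrices $\operatorname{diag}(\frac12,\frac32)$ and $\operatorname{diag}(\frac32,\frac12)$. Then $H_0=\{0\}$, whereas the DS are the two coordinate axes.

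## 4. Characterization of quadratic discriminant statistics

From now on no moments are required.

**Theorem 2.** *Assume that $f_1,\dots,f_q$ are positive a.e., not all equal and not all Gaussian. Let $T=(T_1,\dots,T_k)$ be a quadratic discriminant statistic. Then*
$$\nabla Q_i(x)\in\operatorname{span}\{\nabla T_1(x),\dots,\nabla T_k(x)\}\quad\text{for a.e. }x,\quad i=1,\dots,q. \tag{4}$$
*Equivalently, every $Q_i$ is algebraic over the field $\mathbf R(T_1,\dots,T_k)$.*

*Proof.* The equivalence is the Jacobian criterion for algebraic dependence. Suppose that (4) fails for $i=1$. Linear algebra over the field $\mathbf R(x)$ gives a polynomial vector field $w$ such that $w^\top\nabla T_j\equiv0$ for all $j$, while $w^\top\nabla Q_1\not\equiv0$. Put $D_i=w^\top\nabla Q_i$.

Take any density different from $f_1$, say $f_2$. We shall show that $f_1$ and $f_2$ are both Gaussian. Then all the densities are Gaussian, which is a contradiction.

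*Step 1. A functional equation.* Since $T$ is quadratic,
$$T_j(x+\tau w(x))-T_j(x-\tau w(x))=2\tau\,w(x)^\top\nabla T_j(x)=0.$$
This midpoint identity is familiar from the quadratic case of the Jacobian problem (see Bass, Connell and Wright (1982)). The polynomial maps $(x,\tau)\mapsto x\pm\tau w(x)$ are submersions at $\tau=0$, hence a.e. So they pull null sets back to null sets. With $A^\pm=Q_1(x\pm\tau w(x))$ and $B^\pm=Q_2(x\pm\tau w(x))$ we obtain
$$u_1(A^+)-u_1(A^-)=u_2(B^+)-u_2(B^-)\quad\text{a.e. in }\mathbf R^{d+1}. \tag{5}$$
At $\tau=0$ we have
$$dA^\pm=dQ_1\pm D_1\,d\tau,\qquad dB^\pm=dQ_2\pm D_2\,d\tau. \tag{6}$$
We need two observations.

(i) *If $Q_1(x_0)=s_0>0$, there are points $(x,\tau)$ with $x\pm\tau w(x)$ arbitrarily close to $x_0$ at which $A^-<A^+=s_0$ and $\partial_\tau A^+\ne0$.*

Take $x$ near $x_0$ with $Q_1(x)<s_0$ and $D_1(x)\ne0$. Let $\tau$ be the root of
$$Q_1(x)+\tau D_1(x)+\tau^2w(x)^\top R_1^{-1}w(x)=s_0$$
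that has the sign of $D_1(x)$. This root is simple, $|\tau w(x)|^2=O(s_0-Q_1(x))$, and $A^-=s_0-2\tau D_1(x)<s_0$.

(ii) *If $F(A^+)=F(A^-)$ a.e. for a real Borel function $F$, then $F$ is a.e. constant on $(0,\infty)$.*

By (6), (F2) and Lemma 1, $F$ is a.e. locally constant outside a finite set. Let $s_0$ belong to this set. Near a suitable point from (i), $F(A^-)$ is a.e. constant and $A^+$ is a submersion. So $F$ is a.e. constant near $s_0$ too.

It follows that $D_2\not\equiv0$, since otherwise $B^+=B^-$ and $u_1$ is constant. Also $Q_1,Q_2$ are not proportional. Otherwise we could make them equal, and (ii) would make $u_1-u_2$ constant, giving $f_1=f_2$.

The four differentials (6) are therefore pairwise independent outside a proper algebraic subset of $\mathbf R^d$. By (F2) and Lemma 1, $u_1$ and $u_2$ are smooth on $(0,\infty)$ outside finite sets.

Let $s_0$ be exceptional for $u_1$. By (F1) there is $x_0$ with $Q_1(x_0)=s_0$ and with $Q_2(x_0)$ positive and not exceptional for $u_2$. Near a suitable point from (i), the three terms of (5) other than $u_1(A^+)$ are smooth. So $u_1$ is smooth near $s_0$ as well. By symmetry, both $u_i$ are smooth on $(0,\infty)$.

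Put $v_i=u_i'$, which is not identically zero by (1). Differentiating (5) at $\tau=0$ gives
$$v_1(Q_1)D_1=v_2(Q_2)D_2. \tag{7}$$

*Step 2. The functions $v_1,v_2$ are rational.* Let $\sigma=D_2/D_1$ and $r_i=v_i'/v_i$. On a small open set where the factors in (7) and $dQ_1\wedge dQ_2$ do not vanish,
$$d\sigma/\sigma=r_1(Q_1)\,dQ_1-r_2(Q_2)\,dQ_2. \tag{8}$$
By Cramer's rule, $r_i(Q_i)$ agrees there with a rational function of $x$. In coordinates with $Q_i=|x|^2$, this rational function is annihilated by all infinitesimal rotations, so it is rotation invariant. Its restriction to a line through the origin is even, so it is a rational function of $Q_i$. Thus (8) holds identically, with $r_1,r_2$ replaced by rational functions.

Each irreducible factor of the reduced numerator or denominator of $\sigma$ gives a pole of $d\sigma/\sigma$. It therefore divides $p(Q_1)$ or $p(Q_2)$ for some irreducible real polynomial $p$ in one variable. But $p(Q_i)$ is itself irreducible over $\mathbf R$. Indeed, for $d\ge2$ the polynomial $Q_i$ is irreducible over $\mathbf R$, and $Q_i-c$ is irreducible over $\mathbf C$ for every $c\neq0$.

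Hence $\sigma=W_1(Q_1)/W_2(Q_2)$ with rational $W_i$. By (7), $(v_1/W_1)(Q_1)=(v_2/W_2)(Q_2)$ a.e. By (F1) and Lemma 1, both quotients are constant on $(0,\infty)$. So $v_1$ and $v_2$ are rational, and we extend them to $\mathbf C$.

*Step 3. The gradient of the log-likelihood ratio is affine on fibres.* Let $T_1,\dots,T_n$ be a maximal subfamily with generically independent differentials. Near a generic real point, $u_1(Q_1)-u_2(Q_2)$ is a smooth function of $T_1,\dots,T_n$. Therefore
$$v_1(Q_1)\,dQ_1-v_2(Q_2)\,dQ_2=\sum_{j=1}^nc_j\,dT_j,\qquad dc_j\wedge dT_1\wedge\dots\wedge dT_n=0. \tag{9}$$
The $c_j$ are rational by Cramer's rule, so these identities extend to $\mathbf C^d$.

Choose $x^0\in\mathbf C^d$ at which $dT_1,\dots,dT_n$ are independent, all $c_j$ are regular, and all factors in (7) are finite and non-zero. Call $(Q_1(x^0),Q_2(x^0))$ a *good point*. Since $dQ_1\wedge dQ_2\not\equiv0$, good points are dense in $\mathbf C^2$.

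Let $\mathcal F$ be the irreducible component through $x^0$ of the fibre of $(T_1,\dots,T_n)$. By (9), the $c_j$ are constant on $\mathcal F$, and $v_1(Q_1)dQ_1=v_2(Q_2)dQ_2$ on $\mathcal F$. The differential of $Q_1|_{\mathcal F}$ is non-zero at $x^0$, because $w$ is tangent to $\mathcal F$ and $D_1(x^0)\ne0$.

So the Zariski closure of $(Q_1,Q_2)(\mathcal F)$ is an irreducible curve $\Gamma$, and it contains the local integral curve of $v_1(s)\,ds=v_2(t)\,dt$ through the good point. The image of $\mathcal F$ is constructible, so it omits only finitely many points of $\Gamma$.

Finally, $\sum_jc_j(x^0)\nabla T_j(x)$ is an affine function of $x$, say $2(Kx+b)$. Hence, for all but finitely many $(s,t)\in\Gamma$, there is $x\in\mathbf C^d$ with $Q_1(x)=s$, $Q_2(x)=t$ and
$$v_1(s)R_1^{-1}(x-M_1)-v_2(t)R_2^{-1}(x-M_2)=Kx+b. \tag{10}$$

*Step 4. Limits along trajectories.* For $\eta\in\mathbf C\setminus\{0\}$ consider the following system in real time $\rho\ge0$:
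$$\dot s=\eta/v_1(s),\qquad \dot t=\eta/v_2(t). \tag{11}$$
By analyticity, a trajectory starting at a good point stays on the corresponding curve $\Gamma$.

The roots of $\det(\kappa R_1^{-1}-R_2^{-1})$ form a finite set $\Lambda\subset(0,\infty)$. For $\kappa\in(\mathbf C\cup\{\infty\})\setminus\Lambda$ put
$$\xi(\kappa)=(\kappa R_1^{-1}-R_2^{-1})^{-1}(\kappa R_1^{-1}M_1-R_2^{-1}M_2),$$
so that $\xi(0)=M_2$ and $\xi(\infty)=M_1$. This is the complexification of the ridgeline of Ray and Lindsay (2005).

Suppose that a trajectory from a good point tends to $(s_0,t_0)\in(\mathbf C\cup\{\infty\})^2$, that $|v_1(s)|+|v_2(t)|\to\infty$, and that $v_1(s)/v_2(t)\to\kappa\notin\Lambda$. Divide (10) by $v_2(t)$, or by $v_1(s)$ if $\kappa=\infty$. The linear system for $x$ then has a non-singular limit, so $x\to\xi(\kappa)$. Consequently,
$$s_0=Q_1(\xi(\kappa)),\qquad t_0=Q_2(\xi(\kappa)). \tag{12}$$
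In particular, $s_0$ and $t_0$ are finite.

Suitable trajectories come from the poles of the differentials $v_1(s)ds$ and $v_2(t)dt$ on the Riemann sphere. There are two kinds.

* At a simple pole with residue $c$, the differential is $c\,d\zeta/\zeta$ in a local coordinate. So $\dot\zeta=\eta\zeta/c$, and the pole attracts a neighbourhood when $\operatorname{Re}(\eta/c)<0$.
* At a pole of order $\mu\ge2$ we have $\dot\zeta=\eta\zeta^\mu(c+O(\zeta))$ with $c\ne0$. The variable $\omega=-1/((\mu-1)\eta c\,\zeta^{\mu-1})$ satisfies $\dot\omega=1+O(\zeta)$. So for every $\eta$ the pole attracts the open set where $\operatorname{Re}\omega$ is large.

A product of two such attracted open sets contains a dense set of good points.

By (1), $u_i$ has no finite limit at $+\infty$, so $\infty$ is a pole of both differentials. If this pole is simple, then $v_i(s)\sim-c/s$ with $c>0$, and the residue is $c$.

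*Step 5. The functions $v_1,v_2$ are polynomials.* Let $s_0$ be a finite pole of $v_1$. Suppose first that for some $\eta$ both $s=s_0$ and $t=\infty$ attract. On any branch of $\Gamma$ at $(s_0,\infty)$ we have $t\sim C(s-s_0)^{-a}$ with $a>0$. So $v_1/v_2=dt/ds\to\infty$, and (12) contradicts $t_0=\infty$.

Hence both poles are simple and their half-planes of admissible $\eta$ are disjoint. Since the residue at $t=\infty$ is positive, the residue at $s_0$ is negative. Moreover, $v_2$ vanishes at infinity, so it has a finite pole too. By symmetry, if either $v_i$ has a finite pole, then both do, and all finite poles are simple with negative residues.

If $0$ were the only finite pole of $v_i$, then $h_i$ would be a pure power, contrary to (1). So there are finite poles $s_0\ne0$ of $v_1$ and $t_0\ne0$ of $v_2$, with residues $-\beta_1,-\beta_2<0$. Take $\eta=1$ and the above local coordinates, normalized by $\zeta_1\sim s-s_0$ and $\zeta_2\sim t-t_0$. Then
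$$\zeta_i(\rho)=\zeta_i(0)e^{-\rho/\beta_i},\qquad \frac{v_1(s)}{v_2(t)}\sim\frac{\beta_1\zeta_2}{\beta_2\zeta_1}.$$

If $\beta_1\ne\beta_2$, then $\kappa$ is $0$ or $\infty$, and (12) gives $t_0=0$ or $s_0=0$. If $\beta_1=\beta_2$, then $\kappa=\zeta_2(0)/\zeta_1(0)$ takes infinitely many values as the good starting point varies. By (12), the rational function $Q_1(\xi(\kappa))$ then equals $s_0$ identically, and $\kappa=\infty$ gives $s_0=0$. Both cases are impossible.

*Step 6. The functions $u_1,u_2$ are affine.* By Step 5 they are polynomials, of degrees $n_1,n_2\ge1$. Suppose that $\max(n_1,n_2)\ge2$. Near infinity choose coordinates $\chi_1\sim\gamma_1s$ and $\chi_2\sim\gamma_2t$ with $u_i=\chi_i^{n_i}$.

For $\eta=1$, the system (11) reads $\frac{d}{d\rho}\chi_i^{n_i}=1$. So for any $n_i$th roots of unity $\varepsilon_i$, an open set of trajectories satisfies $\chi_i\sim\varepsilon_i\rho^{1/n_i}$. Along them $s$, $t$ and $|v_1|+|v_2|$ tend to infinity, and
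$$\frac{v_1(s)}{v_2(t)}\sim\frac{n_1t}{n_2s}\sim\frac{n_1\gamma_1\varepsilon_2}{n_2\gamma_2\varepsilon_1}\,\rho^{1/n_2-1/n_1}.$$
If $n_1\ne n_2$, the limit is $0$ or $\infty$. If $n_1=n_2\ge2$, we can choose the $\varepsilon_i$ so that the limit is not a positive real number. In both cases $\kappa\notin\Lambda$, and (12) contradicts $s_0=\infty$.

Thus $n_1=n_2=1$, and $f_1,f_2$ are Gaussian. ∎

Let $r$ be the maximum over $x$ of the rank of the vectors $R_i^{-1}(x-M_i)$, $i=1,\dots,q$. It does not depend on the generators.

**Corollary.** *Under the assumptions on the densities in Theorem 2, the least generic Jacobian rank of a quadratic discriminant statistic is $r$. The least number $k$ of its components is $r$ or $r+1$. Moreover:*

(a) *for almost all $(M_i,R_i)_{i\le q}$ and any such generators, $k=r=\min(q,d)$;*

(b) *if the matrices $R_i$ are proportional, then $k=r=\min\big(d,\,1+\dim\operatorname{span}\{M_i-M_1\}\big)$.*

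*Proof.* The lower bounds follow from (4), and the statistic $(Q_1,\dots,Q_q)$ has rank $r$. Choose $r$ of the $Q_i$ as a transcendence basis of $\mathbf R(Q_1,\dots,Q_q)$. By the primitive element theorem, they generate this field together with one real linear combination of the others. This gives a quadratic discriminant statistic with at most $r+1$ components.

If $r=\min(q,d)$, then $k=r$ is attained by $(Q_1,\dots,Q_q)$ or by $X$ itself. This equality holds when all $R_i=I_d$ and the $M_i$ have maximal rank. So it holds outside a proper algebraic set of parameters, which proves (a).

In case (b), $r$ is the generic rank of the vectors $x-M_i$, which is the stated number. It is attained by $X$, or by $Q_1$ together with a basis of the linear forms $(M_i-M_1)^\top R_1^{-1}x$. ∎

REMARK 3. A linear $T$ of rank less than $d$ cannot satisfy (4). For such $T$ it is enough to assume $f_X>0$ a.e., since observation (ii), applied with a constant $w$ to the indicator of $\{h_i>0\}$, gives $h_i>0$ a.e. So under (A), Theorem 1 of Radavičius (2001) needs neither continuity nor a common generator.

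REMARK 4. Degree two cannot be replaced by degree three. Let $q=2$, $R_1=R_2$, $M_1\ne M_2$ and $h_1=h_2=Ce^{-t^2}$. Then $r=2$, but the single cubic polynomial $Q_1^2-Q_2^2$ is discriminant.

When only one component of $T$ is nonlinear, we can give a necessary and sufficient condition. In arbitrary affine coordinates write $x=(z,y)\in\mathbf R^{d-m}\times\mathbf R^m$, $1\le m\le d$. Let $T=(z,S(z,y))$, where $S$ is any polynomial of degree at most two. We exclude the case where $m=1$ and $S$ has degree exactly one in $y$, because $T(X)$ then determines $X$ almost surely.

**Theorem 3.** *Assume that $f_1,\dots,f_q$ are positive a.e., not all equal and not all Gaussian. A statistic $T=(z,S)$ as above is discriminant if and only if one of the following holds:*

(a) *$Q_i=\alpha_iS+P_i(z)$ for all $i$, with constants $\alpha_i$ and polynomials $P_i$;*

(b) *$m=1$, $S$ has degree two in $y$, and, after $y$ is shifted by an affine function of $z$ to make $S$ even in $y$,*
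$$f_i=C_i\exp\big\{-(\lambda_iE_++\lambda_i^{-1}E_-)^2\big\},\qquad i=1,\dots,q.$$
*Here $\lambda_i>0$, and $E_+$ and $E_-\not\equiv0$ are polynomials of degree at most two, respectively even and odd in $y$.*

*Proof.* Condition (a) is clearly sufficient. In case (b), $T$ is equivalent to $(z,|y|)$. The odd part $-2E_+E_-$ of $\log f_i$ does not depend on $i$, so $T$ is discriminant.

Conversely, let $T$ be discriminant. By Theorem 2, $S$ depends on $y$, and $\nabla_yS$ and $\nabla_yQ_i$ are linearly dependent everywhere.

Suppose $m\ge2$. Then $S(z,\cdot)$ is constant on the level ellipsoids of $Q_i(z,\cdot)$, so $S=a(z)Q_i+b(z)$ by (F1). The terms quadratic in $y$ show that $a$ is constant, and $a\ne0$ because $S$ depends on $y$. This is (a).

Now suppose $m=1$. Complete the square in $S$, so that $T$ is equivalent to $(z,|y|)$, and use the notation (2). If all $\ell_i$ vanish, we have (a). Otherwise Lemma 2 shows that all $\ell_i$ are positive multiples of one non-zero function.

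Take two different densities, say $f_1$ and $f_2$. Equation (3) holds a.e. The forms $Q_1,Q_2$ are not proportional, since otherwise (F3) would give $f_1=f_2$. By Lemma 2, $v_i=u_i'$ is smooth on a half-line.

*Behaviour at infinity.* Rescale $Q_2$ so that $\ell_1=\ell_2=\ell$. Restrict $z$ to a line on which $\ell\not\equiv0$ and over which $Q_1-Q_2$ remains non-constant. We keep the letter $z$ for the parameter on this line. For large $|(z,y)|$, equation (3) gives
$$\int_{-1}^1v_1(e_1+a_1y^2+\theta y\ell)\,d\theta=\int_{-1}^1v_2(e_2+a_2y^2+\theta y\ell)\,d\theta. \tag{13}$$
Expanding at $y=0$, we get for large $|z|$
$$\varphi(z):=v_1(e_1)=v_2(e_2),\qquad 6a_1v_1'(e_1)+\ell^2v_1''(e_1)=6a_2v_2'(e_2)+\ell^2v_2''(e_2). \tag{14}$$
Here $v_i'(e_i)=\varphi'/e_i'$ and $v_i''(e_i)=\varphi''/(e_i')^2-\varphi'e_i''/(e_i')^3$.

If $e_1'\equiv e_2'$, then $a_1\ne a_2$, and (14) gives $\varphi'=0$. Otherwise (14) is a homogeneous linear first-order equation for $\varphi'$, with rational coefficients and a non-zero leading coefficient. So for large positive $z$ the function $\varphi'$ either vanishes identically or has no zeros.

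If $\varphi'$ vanishes, then $v_1,v_2$ are eventually constant, and non-zero by (1).

If $\varphi'$ has no zeros, then $\varphi,v_1,v_2$ are eventually strictly monotone. For large $|z|$, $\varphi$ is symmetric about the minimum point of $e_1$ and about that of $e_2$. These points coincide, since otherwise $\varphi$ would be eventually periodic. Thus $e_2=\lambda e_1+\mu$ with $\lambda>0$, $\lambda\ne1$, and $v_2(\lambda s+\mu)=v_1(s)$ for large $s$. The right side of (13) becomes
$$\int_{-1}^1v_1\big(e_1+(a_2y^2+\theta y\ell)/\lambda\big)\,d\theta.$$
If $a_2\ne\lambda a_1$, then for fixed $z$ and large $y$ the two sides of (13) average the strictly monotone function $v_1$ over disjoint intervals, which is impossible. So $a_2=\lambda a_1$, and (14) reduces to $(1-\lambda^{-2})\ell^2v_1''(e_1)=0$.

In both cases $u_1,u_2$ agree on a half-line with polynomials $\bar u_1,\bar u_2$ of the same degree, one or two.

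*Extension to $(0,\infty)$.* Return to $\mathbf R^d$. The polynomials $\bar u_i$ satisfy (3) identically, so the differences $g_i=u_i-\bar u_i$ satisfy it a.e. Let $s_i\ge0$ be the least number with $g_i=0$ a.e. on $(s_i,\infty)$, and suppose that some $s_i>0$.

Consider the solid ellipsoids $\{Q_i\le s_i\}$ and $\{Q_i^*\le s_i\}$ with $s_i>0$. By Lemma 2 they are distinct, so their support functions are distinct analytic functions on the unit sphere. In some direction one support function strictly exceeds the others. Hence one of the ellipsoids has a boundary point outside all the others. Near this point three terms of (3), written for the $g_i$, vanish a.e. So the remaining $g_i$ vanishes a.e. near $s_i$, contrary to the choice of $s_i$.

Thus all $u_i$ are polynomials of the same degree. The degree is two, because the populations are not all Gaussian. By (1) we may write $f_i=C_i\exp\{-G_i^2\}$, where $G_i=\gamma_i(Q_i-c_i)$ and $\gamma_i>0$. Let $G_i^+$ and $G_i^-$ be the even and odd parts of $G_i$ in $y$. By Lemma 2, $G_i^-=\lambda_i^{-1}G_1^-$ with $\lambda_i>0$. Equation (3) gives $G_i^+G_i^-=G_1^+G_1^-$, so $G_i^+=\lambda_iG_1^+$. This is (b). ∎

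REMARK 5. Case (b) occurs. In the plane take
$$f_1=C_1e^{-(z^2+y^2+zy)^2},\qquad f_2=C_2e^{-(2z^2+2y^2+zy/2)^2}.$$
The statistic $(z,|y|)$ is discriminant, although it determines neither Mahalanobis distance. So standardization cannot be dropped from Theorem 1, even for a common strictly decreasing generator. Likewise, "algebraic" in Theorem 2 cannot be strengthened to "a function of $T$".

For general statistics with several quadratic components we have not classified these finite ambiguities. Nor have we decided whether the value $r+1$ in the Corollary occurs.
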